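\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{ChainCURL: Minimax Non-stationary Concave Utility\\ Reinforcement Learning on Arbitrary State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax dynamic regret of online Concave Utility Reinforcement Learning (CURL) in known systems driven by observed external noise, when the convex objectives are adversarial and the law of the noise is unknown and changing. Earlier bounds for this problem grow polynomially with the number of states. We show that the state space can be removed from the bound altogether, with no assumption on the dynamics, the value functions or the competing policies. The rate is an explicit function of the fat-shattering dimension of the test functions through which the objectives depend on the state-action distribution. For every bounded test class, our upper and lower bounds agree up to the episode length, logarithmic factors and a constant of the class. In particular, CURL is learnable in every such system exactly when the test class is uniformly Glivenko--Cantelli. Our algorithm, ChainCURL, estimates neither the transitions nor the distribution induced by its policy, and it is not told how much the environment changes. It runs a chain of policy learners, arranged so that past episodes remain valid holdout data however often they are reused.
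\end{abstract}

\section{Introduction}

In an episodic Markov decision process (MDP) with state space $\cX$, finite action set $\cA$, episode length $N$ and transition kernel $p$, each policy $\pi$ generates a distribution $\mu^{\pi,p}$ of visited states and actions. Given a convex function $F$, Concave Utility Reinforcement Learning (CURL) is the problem
\begin{equation}\label{eq:curl}
\min_\pi F(\mu^{\pi,p}).
\end{equation}
Reinforcement learning (RL) is the case of a linear $F$. Nonlinear objectives describe imitation, exploration and the control of large populations \cite{hazan,zahavy,greedy}.

Marin Moreno, Br\'eg\`ere, Gaillard and Oudjane \cite{metacurl} study this problem over $T$ episodes, with adversarial objectives and a known system driven by external noise whose law changes. The dynamic regret that they state for their algorithm, MetaCURL, is
\[
\tilde O\big(\sqrt{\Delta^{\pi^*}T}+\min\{\sqrt{\Delta^p_\infty T},\,(\Delta^p)^{1/3}T^{2/3}\}\big).
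\]
Here $\Delta^p_\infty$ counts the changes of the kernel, $\Delta^p$ is their total size, and $\Delta^{\pi^*}$ is the path length of the competing policies. The bound hides a polynomial in $|\cX|$. In the motivating applications (drones, data centers, storage devices), a state is a vector of positions, queue lengths or temperatures, and $|\cX|$ is easily much larger than $T$. This raises two questions: can CURL be learned in such systems, and what governs its regret?

We answer both. Suppose that the objectives are $1$-Lipschitz for the seminorm $\|\nu\|_\cL=\sup_{\ell\in\cL}\ip{\ell}{\nu}$ of a class $\cL$ of test functions. Let $\gamma_d$ be the largest margin with which $\cL$ shatters $d$ points. Then the minimax dynamic regret over all systems is
\begin{equation}\label{eq:rate}
\sqrt{\Delta^{\pi^*}T}+\Phi,\qquad
\Phi:=\max_{d\in[T]}\gamma_d\,\psi(d),\qquad
\psi(d):=\min\Big\{T,\ \sqrt{d\Delta^p_\infty T},\ (d\Delta^p)^{1/3}T^{2/3}\Big\},
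\end{equation}
up to a factor $N\log^3(|\cA|T)$ from above and the constant $\gamma_2$ from below. Neither the state space nor the noise space appears. Table~\ref{tab} evaluates $\Phi$ for common objectives.

\begin{table}[t]
\centering
\caption{The term $\Phi$ of Eq.~\eqref{eq:rate}, up to universal constants (see Appendix~\ref{app:aux}). The set $\cZ$ contains the outcomes that the objective depends on. The state space is arbitrary in every row.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
$F^t$ is Lipschitz for & $\gamma_d$ & $\Phi$\\
\midrule
a kernel (Hilbert) norm, any dimension & $\le d^{-1/2}$ & $\psi(1)$\\
the Kolmogorov distance & $\le 2d^{-1/2}$ & $\psi(1)$\\
the largest gap among $M$ statistics & $\le\sqrt{2\log(2M)/d}$ & $\le\psi(2\log(2M))$\\
total variation, $\cZ$ finite & $\one\{d\le|\cZ|\}$ & $\psi(|\cZ|)$\\
total variation, $\cZ$ infinite & $1$ & $T$\\
$W_1$ in dimension $D$, only $\Delta^p_\infty$ constrained & $\asymp d^{-1/D}$ & $T(\Delta^p_\infty/T)^{1/\max\{D,2\}}$\\
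$W_1$ in dimension $D$, only $\Delta^p$ constrained & $\asymp d^{-1/D}$ & $T(\Delta^p/T)^{1/\max\{D,3\}}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{High-level idea.} To linearize a convex objective, the learner needs to know the distribution induced by its current policy. Replaying past noise estimates this distribution well for a fixed policy, but the current policy was trained on that same noise. Tabular methods avoid overfitting by estimating the whole kernel, which is how $|\cX|$ enters.

ChainCURL instead plays the average of about $T$ linear learners, called \emph{actors}, arranged in a line. After each episode, online learners called \emph{critics} walk down the line and give each actor a linear loss. Each holdout episode is stored at a permanent position in the line. It is used only to test actors up to that position, and it influences only the actors after it. It therefore stays independent of every policy that it tests. A second construction lets each scale of $\cL$ find its own window of recent episodes, which yields the optimal dependence on the non-stationarity.

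\textbf{Comparisons.} The closest work is \cite{metacurl}. In its Prop.~5.3, the factor in front of $(\Delta^p)^{1/3}T^{2/3}$ grows as $|\cX|^{4/3}|\cA|^{1/2}$. For the same objectives ours grows as $(|\cX||\cA|)^{1/3}$. For objectives that track a few aggregate quantities, such as a consumption profile, $|\cX|$ disappears. Unlike \cite{metacurl}, we play mixtures of Markov policies and bound the expected regret.

Online CURL with a fixed and fully unknown kernel is treated in \cite{rm,bonus}, with bounds polynomial in $|\cX|$. Beyond finite spaces, \cite{barakat} considers a fixed smooth objective and assumes that all occupancy measures lie in a known parametric family. We make no such assumption. To our knowledge, the minimax regret of CURL on general state spaces was not known even for stationary noise.

\textbf{Other related works.} MDPs with exogenous inputs and linear, stationary objectives are studied in \cite{wan,liang,maran}. Their regret bounds grow with the size or effective dimension of the exogenous space. For linear losses and known transitions, bounds free of $|\cX|$ go back to \cite{ekm}. Non-stationary RL without prior knowledge is treated in \cite{master}, and the estimation of drifting distributions in \cite{drift}.

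We borrow several tools. Viewing CURL as a game between a policy player and a loss player follows \cite{zahavy}. Restarting an online optimizer in each round along a line of online learners comes from online boosting \cite{boost}. Our actors combine the soft Bellman update of \cite{greedy} with fixed share \cite{share}. Our critics use the Prod rule with an unbalanced prior \cite{dprod,abprod}, stacked over time scales in the spirit of \cite{kp}. Chaining of online learners appears in \cite{chaining}, and covers built from past inputs in \cite{hybrid}. The new ingredient is the permanent placement of holdout episodes along the line, together with its use across windows and scales.

\textbf{Contributions.}
\begin{itemize}
\item We give an algorithm that attains the rate~\eqref{eq:rate} for every system and every bounded test class, without knowing $\Delta^p_\infty$, $\Delta^p$ or $\Delta^{\pi^*}$.
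\item We prove a matching lower bound for every test class, and deduce a characterization of learnability. Although the objectives are adversarial, the relevant dimension is the classical fat-shattering dimension and not its sequential version.
\item For finite MDPs, we give a version that runs in polynomial time, given a convex minimization routine.
\end{itemize}

\textbf{Notations.} We write $[d]=\{1,\dots,d\}$, $\cS_\cZ$ for the probability distributions on a countable set $\cZ$, and $\ip{\ell}{\nu}=\sum_z\ell(z)\nu(z)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Throughout, $T\ge4$, $|\cA|\ge2$ and $\iota:=\log(|\cA|T)$.

\section{General framework: non-stationary CURL on arbitrary state spaces}\label{sec:framework}

\textbf{Dynamics.} Each episode starts from a fixed pair $(x_0,a_0)$. A random start can be included in the first noise. For $n\in[N]$,
\[
x_n=g_n(x_{n-1},a_{n-1},\varepsilon_n),\qquad a_n\sim\pi_n(\cdot|x_n),\qquad z_n=\phi_n(x_n,a_n)\in\cZ .
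\]
The \emph{outcome} $z_n$ is the part of the state and action that matters to the objective. The maps $(g_n,\phi_n)$ form the \emph{system}. They are known and otherwise arbitrary. The spaces of states, noises and outcomes are countable, an assumption that serves only to avoid questions of measurability.

In episode $t$, the noise is $\varepsilon^t=(\varepsilon^t_n)_{n\in[N]}$. The variables $\varepsilon^t_n$ are independent and have unknown laws. The kernel is thus $p^t_n(x'|x,a)=\mathbb{P}(g_n(x,a,\varepsilon^t_n)=x')$. We set
\[
\mu^{\pi,p}(z):=\frac1N\sum_{n=1}^N\mathbb{P}_{\pi,p}(z_n=z).
\]
A \emph{mixture} draws one of finitely many Markov policies at the start of the episode, and its distribution is the corresponding average. We write $\mu^{\pi,\varepsilon}$ for the distribution obtained when the noise is frozen at $\varepsilon$. The learner can compute it, and $\E\mu^{\pi,\varepsilon^t}=\mu^{\pi,p^t}$ for any fixed $\pi$.

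\textbf{Objectives.} Let $\cL$ be a known, convex and symmetric class of functions on $\cZ$, scaled so that $\sup_{\ell\in\cL}\|\ell\|_\infty=1$. Taking the symmetric convex hull of a class leaves $\|\cdot\|_\cL$ unchanged, so this covers every nonzero bounded class. Each objective $F^t:\cS_\cZ\to\mathbb{R}$ is convex and satisfies $|F^t(\mu)-F^t(\mu')|\le\|\mu-\mu'\|_\cL$. After rescaling, the setting of \cite{metacurl} is the case $\cZ=[N]\times\cX\times\cA$ and $\cL=[-1,1]^\cZ$. The \emph{shattering margins} of $\cL$ are
\[
\gamma_d:=\sup_{z_1,\dots,z_d\in\cZ}\ \min_{\sigma\in\{\pm1\}^d}\ \sup_{\ell\in\cL}\ \min_{i\in[d]}\ \sigma_i\ell(z_i),
\qquad 1=\gamma_1\ge\gamma_2\ge\dots\ge0 .
\]

\textbf{Online CURL.} The objectives and noise laws are fixed in advance by an adversary. In episode $t$ the learner plays a mixture $\pi^t$, and then observes $\varepsilon^t$ and $F^t$. Its dynamic regret against a fixed sequence of Markov policies $(\pi^{t,*})$ is
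\[
R_{[T]}:=\sum_{t=1}^T \big(F^t(\mu^{\pi^t,p^t})-F^t(\mu^{t,*})\big),\qquad \mu^{t,*}:=\mu^{\pi^{t,*},p^t}.
\]

\textbf{Non-stationarity measures.} As in \cite{metacurl}, let
\begin{gather*}
\Delta^p_t:=\sup_{n,x,a}\|p^t_n(\cdot|x,a)-p^{t+1}_n(\cdot|x,a)\|_1,\qquad
\Delta^{\pi^*}_t:=\sup_{n,x}\|\pi^{t,*}_n(\cdot|x)-\pi^{t+1,*}_n(\cdot|x)\|_1,\\
\Delta^p_\infty:=1+\sum_{t<T}\one\{\Delta^p_t>0\},\qquad
\Delta^p:=1+\sum_{t<T}\Delta^p_t,\qquad
\Delta^{\pi^*}:=1+\sum_{t<T}\Delta^{\pi^*}_t .
\end{gather*}

\textbf{Outline.} Section~\ref{sec:idea} explains the construction and splits the regret into three terms. Section~\ref{sec:algo} defines the algorithm, and Section~\ref{sec:analysis} states the guarantees. The remaining proofs are in the appendices.

\section{Main idea}\label{sec:idea}

\textbf{A hypothetical learner who knows the gradient.} A learner given a subgradient of $F^t$ at $\mu^{\pi^t,p^t}$ would face a linear problem. We show in Prop.~\ref{prop:actor} that the linear problem can be solved with one noise sample per update and no dependence on $\cX$.

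The simplest way to estimate this subgradient without overfitting is to freeze the policy for $v$ episodes. Even with stationary noise and a single statistic, this gives the bound $\sqrt{vT}+T/\sqrt v$, which is at best $T^{3/4}$. Drift adds a second difficulty. For the Wasserstein distance in dimension $D\ge3$, using one window of length $v$ gives the bound $Tv^{-1/D}+v\Delta^p$. Its best value is $T(\Delta^p/T)^{1/(D+1)}$, again above the rate in Table~\ref{tab}. We therefore reuse samples, and let fine scales of $\cL$ use longer windows than coarse ones.

\textbf{A chain of actors.} We keep $K$ actors. In episode $t$, actor $k$ proposes a mixture $\pi^{t,k}$ with unknown distribution $\mu^{t,k}:=\mu^{\pi^{t,k},p^t}$, and $\pi^t$ is their uniform mixture. We also keep sets of functions $\cG^t_1,\dots,\cG^t_J$, one for each scale, which we call \emph{dictionaries}. Each $\ell\in\cL$ is assigned an approximation $\tilde\ell\in\cG^t_1+\dots+\cG^t_J$. The approximation error under a distribution $y$ is the convex function
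\[
e^t(y):=\sup_{\ell\in\cL}\ip{|\ell-\tilde\ell|}{y}.
\]
After the episode, critic $j$ produces a bounded function $c^{t,k}_j$ for each $k$. Actor $k$ receives the loss $c^{t,k}:=\sum_jc^{t,k}_j$. We also compute a \emph{target}
\begin{equation}\label{eq:target}
y^{t,k}\in\cS_\cZ\quad\text{that minimizes}\quad F^t(y)+e^t(y)-\ip{c^{t,k}}{y}\quad\text{up to }1/T .
\end{equation}
No single $c^{t,k}$ needs to be an accurate gradient. It is enough that the critics have small regret \emph{along the chain}:
\begin{equation}\label{eq:criticregret}
\mathrm{Reg}^t_j:=\sup_{f\in\cG^t_j}\frac1K\sum_{k=1}^K\ip{f-c^{t,k}_j}{\mu^{t,k}-y^{t,k}} .
\end{equation}

\textbf{Regret decomposition.} Fix $t$, and let $\bar\mu=\mu^{\pi^t,p^t}$ and $\bar y$ be the averages over $k$ of $\mu^{t,k}$ and $y^{t,k}$. Then
\begin{align*}
F^t(\bar\mu)&\le F^t(\bar y)+e^t(\bar y)+e^t(\bar\mu)+\sum_j\sup_{f\in\cG^t_j}\ip{f}{\bar\mu-\bar y}\\
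&\le\frac1K\sum_k\Big[F^t(y^{t,k})+e^t(y^{t,k})+\ip{c^{t,k}}{\mu^{t,k}-y^{t,k}}\Big]+e^t(\bar\mu)+\sum_j\mathrm{Reg}^t_j\\
&\le F^t(\mu^{t,*})+e^t(\mu^{t,*})+\frac1T+\frac1K\sum_k\ip{c^{t,k}}{\mu^{t,k}-\mu^{t,*}}+e^t(\bar\mu)+\sum_j\mathrm{Reg}^t_j .
\end{align*}
The first line uses the Lipschitz property and the definition of $e^t$. The second uses the convexity of $F^t+e^t$ and Eq.~\eqref{eq:criticregret}. The third uses Eq.~\eqref{eq:target}. Summing over $t$ gives
\begin{equation}\label{eq:decomp}
R_{[T]}\le1+\underbrace{\frac1K\sum_{k,t}\ip{c^{t,k}}{\mu^{t,k}-\mu^{t,*}}}_{R^{\mathrm{actor}}}
+\underbrace{\sum_{t,j}\mathrm{Reg}^t_j}_{R^{\mathrm{critic}}}
+\underbrace{2\sum_t\sup_\pi e^t(\mu^{\pi,p^t})}_{R^{\mathrm{dict}}} .
\end{equation}

\section{ChainCURL Algorithm}\label{sec:algo}

Even episodes are \emph{training} episodes, whose noise updates the actors and builds the dictionaries. Odd episodes are \emph{holdout} episodes, whose noise is used only by the critics. The number of actors $K$ is the power of two in $[T,2T)$. All choices and ties are resolved by fixed deterministic rules. Alg.~\ref{alg} assembles the three components described below.

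\begin{algorithm}[t]
\caption{ChainCURL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of episodes $T$, the system, the class $\cL$, number of scales $J$
\FOR{$t=1,\dots,T$}
\STATE Play the uniform mixture $\pi^t$ of $\pi^{t,1},\dots,\pi^{t,K}$, and observe $\varepsilon^t$ and $F^t$
\STATE Build $\cG^t_1,\dots,\cG^t_J$ from the training episodes before $t$ (Subsection~\ref{sub:dict})
\STATE Start a new critic for each dictionary, with the holdouts before $t$ (Subsection~\ref{sub:critic})
\FOR{$k=1,\dots,K$}
\STATE Get $c^{t,k}_j$ from each critic, set $c^{t,k}=\sum_jc^{t,k}_j$, and compute $y^{t,k}$ by Eq.~\eqref{eq:target}
\STATE Pass $(\pi^{t,k},y^{t,k})$ to each critic
\ENDFOR
\STATE If $t$ is even, update each actor $k$ with loss $(c^{t-1,k}+c^{t,k})/30$ and noise $\varepsilon^t$ (Subsection~\ref{sub:actor})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Actors}\label{sub:actor}

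An actor holds one Markov policy, initially uniform, for each learning rate $\eta$ in $\Lambda:=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Given a loss $\ell:\cZ\to[-1,1]$ and a noise sequence $\varepsilon$, the policy $\pi$ with rate $\eta$ is replaced by $\pi^+$, defined backwards in $n$ by
\begin{equation}\label{eq:update}
\begin{aligned}
Q_n(x,a)&=\tfrac1N\ell(\phi_n(x,a))+V_{n+1}\big(g_{n+1}(x,a,\varepsilon_{n+1})\big),\\
V_n(x)&=-\tfrac1\eta\log\textstyle\sum_a\pi_n(a|x)e^{-\eta Q_n(x,a)},\\
\pi^+_n(a|x)&=\big(1-\tfrac1T\big)\pi_n(a|x)e^{\eta(V_n(x)-Q_n(x,a))}+\tfrac1{|\cA|T}.
\end{aligned}
\end{equation}
The term $V_{N+1}$ is zero. The actor proposes a mixture of these policies. Its weights are those of the exponentially weighted average forecaster (EWA), run on the losses $\ip{\ell}{\mu^{\pi,\varepsilon}}$ computed before each update.

\subsection{Critics}\label{sub:critic}

\textbf{Learnable sets.} Let $H\ge1$. We say that a set $\cG$ of functions $\cZ\to[-b,b]$ is \emph{$(b,H)$-learnable} if, for every $v$, there is a deterministic online algorithm with the following property. Against any signed measures $\zeta_1,\dots,\zeta_v$ with $\|\zeta_r\|_1\le2$, it outputs $q_r\in\mathrm{conv}(\cG)$ before seeing $\zeta_r$, and
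\begin{equation}\label{eq:learnable}
\sup_{f\in\cG}\sum_{r=1}^v\ip{f-q_r}{\zeta_r}\le b\sqrt{Hv}.
\end{equation}
A finite set has this property whenever $H\ge8\log|\cG|$ (Appendix~\ref{app:lea}).

\textbf{Placing the holdouts.} The $i$-th holdout episode receives the permanent position $1+\mathrm{rev}(i)\in[K]$, where $\mathrm{rev}$ reverses the $\log_2K$ binary digits of $i$. Distinct holdouts have distinct positions.

The \emph{windows} available in episode $t$ are $\cV_t:=\{v\in\{1,2,4,\dots\}:2v<t\}$. For $v\in\cV_t$, the episodes $t-2v,\dots,t-1$ contain $v$ consecutive holdouts. Their indices cover all residues modulo $v$, so exactly one of their positions lies in each interval $((r-1)K/v,\,rK/v]$. Sort these positions as $k_1<\dots<k_v$, and let $\omega_r$ be the noise sequence stored at $k_r$. With $k_0=0$, the \emph{segments} $I_r:=\{k_{r-1}+1,\dots,k_r\}$ satisfy
\begin{equation}\label{eq:segments}
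|I_r|\le2K/v,\qquad K-k_v\le K/v .
\end{equation}

\textbf{Aggregating the windows.} Fix $t$ and a $(b,H)$-learnable dictionary, and drop $t$ and $j$ from the notation. The critic has one \emph{layer} for each $v\in\cV_t$. For actor $k$, layer $v$ receives the output $c^k_{(2v)}$ of the next larger window and returns $c^k_{(v)}$. The largest window receives $0$. The critic outputs $c^k_{(1)}$, or $0$ if $\cV_t$ is empty.

Layer $v$ runs its own copy of the algorithm of Eq.~\eqref{eq:learnable}, with outputs $q_r$. It also keeps a weight, starting from $w_1=1/T$. With $\lambda_r=w_r/(1+w_r)$, it returns
\[
c^k_{(v)}=(1-\lambda_r)\,c^k_{(2v)}+\lambda_rq_r\quad\text{for }k\in I_r,\qquad\quad c^k_{(v)}=c^k_{(2v)}\quad\text{for }k>k_v .
\]
At the end of segment $I_r$, it computes $\hat\nu_k:=\mu^{\pi^k,\omega_r}-y^k$ for $k\in I_r$ and sets
\begin{equation}\label{eq:layer}
\zeta_r=\frac v{2K}\sum_{k\in I_r}\hat\nu_k,\qquad
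s_r=\frac v{8bK}\sum_{k\in I_r}\ip{q_r-c^k_{(2v)}}{\hat\nu_k},\qquad
w_{r+1}=w_r\Big(1+\frac{s_r}{2\sqrt v}\Big).
\end{equation}
It then gives $\zeta_r$ to its online algorithm. All outputs are bounded by $b$, so Eq.~\eqref{eq:segments} gives $\|\zeta_r\|_1\le2$ and $|s_r|\le1$. Because $w_1$ is small, a short window overrides the longer ones only when its own data favor doing so.

\subsection{Building the dictionaries}\label{sub:dict}

Let $u_j:=2^{-j}$ and $d_j:=\inf\{d:\gamma_d<u_j/8\}\ge2$. The number of scales $J\ge0$ must satisfy $J\le\log_2T$ and $d_j<\infty$ for all $j\in[J]$.

Let $\cZ(\varepsilon)$ be the set of outcomes that some sequence of actions produces under the noise $\varepsilon$. It has at most $2|\cA|^N$ elements. Let $\cZ^t$ be the union of the sets $\cZ(\varepsilon^s)$ over the training episodes $s<t$. By Lemma~\ref{lem:cover}, $\cL$ has a $u_j$-net $\cL^t_j\subset\cL$ for the supremum norm on $\cZ^t$, with
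\[
\log|\cL^t_j|\le H_j:=C_1d_jN^2\iota^2,
\]
where $C_1\ge1$ is universal. Set $\cL^t_0=\{0\}$, and let $\ell_j$ be the element of $\cL^t_j$ closest to $\ell$ on $\cZ^t$. Writing $\mathrm{clip}_b$ for pointwise truncation to $[-b,b]$, we define
\[
\cG^t_j:=\big\{\mathrm{clip}_{15u_j}(\ell-\ell'):\ell\in\cL^t_j,\ \ell'\in\cL^t_{j-1}\big\},\qquad
\tilde\ell:=\sum_{j=1}^J\mathrm{clip}_{15u_j}(\ell_j-\ell_{j-1}).
\]
The set $\cG^t_j$ is $(15u_j,16H_j)$-learnable. In particular $\|c^{t,k}\|_\infty\le15$, so the losses given to the actors lie in $[-1,1]$.

\section{Regret analysis}\label{sec:analysis}

We first state the upper and lower bounds, and then bound the three terms of Eq.~\eqref{eq:decomp}. These bounds are combined in Appendix~\ref{app:main}. The lower bound is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Main result]\label{thm:main}
Run ChainCURL with $J$ equal to the largest integer $j\le\log_2T$ such that $d_j\le T$, or with $J=0$ if there is none. For every system, all noise laws, all convex objectives that are $1$-Lipschitz for $\|\cdot\|_\cL$, and every sequence of policies $(\pi^{t,*})$,
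\[
\E R_{[T]}\lesssim N\log^3(|\cA|T)\Big(\sqrt{\Delta^{\pi^*}T}+\max_{d\in[T]}\gamma_d\min\big\{T,\sqrt{d\Delta^p_\infty T},(d\Delta^p)^{1/3}T^{2/3}\big\}\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every pair $(\cZ,\cL)$, there is a system with $N=1$ and $|\cA|=2$ with the following property. Let $B_\infty\in[T]$, $2\le B\le T$ and $1\le B_\pi\le T$. For any learner, possibly randomized and knowing these budgets, there are noise laws, objectives and competing policies with $\Delta^p_\infty\le B_\infty$, $\Delta^p\le B$, $\Delta^{\pi^*}\le B_\pi$ and
\[
\E R_{[T]}\gtrsim\gamma_2\Big(\sqrt{B_\pi T}+\max_{d\in[T]}\gamma_d\min\big\{T,\sqrt{dB_\infty T},(dB)^{1/3}T^{2/3}\big\}\Big).
\]
The second term is already forced by one objective known in advance and one fixed competing policy.
\end{theorem}

\begin{corollary}[Learnability]\label{cor:learn}
With stationary noise, expected regret $o(T)$ against fixed policies can be guaranteed in every system if and only if $\gamma_d\to0$.
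\end{corollary}

The condition says that $\cL$ has finite fat-shattering dimension at every scale. This is the property that characterizes uniform Glivenko--Cantelli classes \cite{alon}.

\subsection{Actor analysis}

\begin{proposition}[Actor regret bound]\label{prop:actor}
$\E R^{\mathrm{actor}}\lesssim N\sqrt{\iota(\Delta^{\pi^*}+\Delta^p)T}$.
\end{proposition}

The proof, in Appendix~\ref{app:actor}, follows the cross-entropy of the actor along the trajectories of the competing policy. Since the noises of different steps are independent, the values in Eq.~\eqref{eq:update} telescope in expectation under the true kernel.

\subsection{Critic analysis}

Let $\cF_k$ be the $\sigma$-field generated by all training noises and by all holdout noises with position smaller than $k$, over the whole run. The next lemma is the reason that holdouts can be reused.

\begin{lemma}\label{lem:indep}
For all $t$ and $k$, the policy $\pi^{t,k}$, the target $y^{t,k}$ and the outputs of all layers for actor $k$ in episode $t$ are $\cF_k$-measurable. They are also functions of $\varepsilon^1,\dots,\varepsilon^{t-1}$.
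\end{lemma}
\begin{proof}
We use induction on $t$ and, within an episode, on $k$. The objectives are deterministic, and the dictionaries depend only on training noises. The policy $\pi^{t,k}$ is a function of training noises and of the losses $c^{s,k}$ with $s<t$. A layer reads the holdout at position $k_r$ only after it has served actor $k_r$. Its output for actor $k$ therefore depends only on the dictionary, on holdouts with position below $k$, and on the pairs $(\pi^{t,k'},y^{t,k'})$ with $k'<k$. The target is a function of these outputs and of $F^t+e^t$. Finally, none of these computations reads $\varepsilon^s$ for $s\ge t$.
\end{proof}

The best trade-off between sampling error and drift in episode $t$ is
\[
\rho_t(H):=\min\Big\{1,\ \min_{v\in\cV_t}\Big(\sqrt{H/v}+D_t(v)\Big)\Big\},\qquad
D_t(v):=N\sum_{s=t-2v}^{t-1}\Delta^p_s .
\]
A critic achieves this trade-off without knowing $D_t$, as we show in Appendix~\ref{app:critic}.

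\begin{proposition}[Critic regret bound]\label{prop:critic}
Suppose that $\cG^t_j$ depends only on the training noises before $t$, and is $(b,H)$-learnable for deterministic $b$ and $H$. Then $\E\,\mathrm{Reg}^t_j\lesssim b\log(T)\,\rho_t(H)$.
\end{proposition}

\subsection{Dictionary analysis}

The nets are built on finitely many outcomes, and the next episode may visit none of them. They are nevertheless accurate for all policies at once (Appendix~\ref{app:dict}). This is why the classical fat-shattering dimension suffices.

\begin{proposition}[Approximation bound]\label{prop:dict}
$\E\sup_\pi e^t(\mu^{\pi,p^t})\le5u_J+10J\sum_{j=1}^Ju_j\,\rho_t(H_j)$.
\end{proposition}

\textbf{A version without nets.} If $\cL$ is itself $(1,H)$-learnable, we may take $J=1$, $\cG^t_1=\cL$ and $\tilde\ell=\ell$, so that $e^t=0$. Eq.~\eqref{eq:decomp}, Props.~\ref{prop:actor} and~\ref{prop:critic} and Lemma~\ref{lem:sum} then give
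\[
\E R_{[T]}\lesssim N\sqrt{\iota(\Delta^{\pi^*}+\Delta^p)T}+\log(T)\min\big\{\sqrt{H\Delta^p_\infty T},\,(HN\Delta^p)^{1/3}T^{2/3}\big\}.
\]
Projected gradient ascent gives $H=4$ for kernel norms and $H=4|\cZ|$ for total variation. In the finite setting of \cite{metacurl}, an episode then costs $O(TN|\cX||\cA|\log^2T)$ operations and fewer than $2T$ convex minimizations over a simplex.

\section{Conclusion, discussion, and future work}

In known systems driven by observed noise, the minimax regret of CURL is determined by the shattering margins of the test class and by the amount of non-stationarity. The size of the state space and the regularity of the dynamics play no role. The formula also shows that smooth and abrupt changes interact differently with dimension. For Wasserstein objectives, the parametric exponent persists up to dimension three under drift, but only up to dimension two under switches.

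The results have limits. They hold in expectation, against an oblivious adversary, for a learner that plays mixtures. We have not optimized the factor $N\iota^3$. On infinite spaces the guarantee is statistical, and we do not claim an efficient implementation.

We also keep the assumption of \cite{metacurl} that the law of the noise does not depend on the agent, so we do not address the question of exploration raised there. With exploration, the data collected would depend on all the actors, and Lemma~\ref{lem:indep} would no longer give independence. Whether the rate~\eqref{eq:rate} extends to such models, for instance linear MDPs, is left open.

\appendix

\section{Learning with expert advice}\label{app:lea}

With $M$ experts, $v$ rounds and losses in an interval of length $L$, a tuned EWA has regret at most $L\sqrt{v\log(M)/2}$ \cite[Thm.~2.2]{cbl}. Taking $L=4b$ shows that a finite set $\cG$ is $(b,H)$-learnable for $H\ge8\log|\cG|$.

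On a closed convex subset of a Hilbert space that contains $0$ and lies within distance $R$ of it, projected gradient ascent with gradients of norm at most $2$ has regret at most $2R\sqrt v$ \cite{zink}. The cases $R=1$ and $R=\sqrt{|\cZ|}$ give the values of $H$ quoted in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_v$ be signed measures with $\|\xi_r\|_1\le2$ that form a martingale difference sequence. Let $\cG$ be $(b,H)$-learnable and measurable for the initial $\sigma$-field. Then $\E\sup_{f\in\cG}\sum_r\ip{f}{\xi_r}\le b\sqrt{Hv}$.
\end{lemma}
\begin{proof}
Apply Eq.~\eqref{eq:learnable} to $(\xi_r)$. The outputs $q_r$ are predictable, so $\E\ip{q_r}{\xi_r}=0$.
\end{proof}

\begin{lemma}[Prod with an unbalanced prior, after \cite{dprod,abprod}]\label{lem:prod}
For any $s_1,\dots,s_v\in[-1,1]$, the weights of Eq.~\eqref{eq:layer} satisfy
\[
\sum_r\lambda_rs_r\ge-\frac{2\sqrt v}T\qquad\text{and}\qquad\sum_r(1-\lambda_r)s_r\le3\sqrt v\log T .
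\]
\end{lemma}
\begin{proof}
Let $\theta=1/(2\sqrt v)$. Since $1+w_{r+1}=(1+w_r)(1+\theta\lambda_rs_r)$,
\[
\theta\sum_r\lambda_rs_r\ge\log\frac{1+w_{v+1}}{1+w_1}\ge\max\{0,\log w_{v+1}\}-\frac1T .
\]
This gives the first claim. Next, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so $\log w_{v+1}\ge-\log T+\theta\sum_rs_r-1/4$. The second claim follows because $1/4+1/T\le\frac12\log T$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:sim}
For Markov policies $\pi,\pi'$ and kernels $p,p'$, the $L_1$ distance between the trajectory laws of $(\pi,p)$ and $(\pi',p')$ is at most
\[
N\sup_{n,x}\|\pi_n(\cdot|x)-\pi'_n(\cdot|x)\|_1+N\sup_{n,x,a}\|p_n(\cdot|x,a)-p'_n(\cdot|x,a)\|_1 .
\]
The same bound holds for $\|\mu^{\pi,p}-\mu^{\pi',p'}\|_1$. In particular, $\|\mu^{\pi,p^s}-\mu^{\pi,p^t}\|_1\le D_t(v)$ for every mixture $\pi$ and all $t-2v\le s\le t$.
\end{lemma}
\begin{proof}
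A trajectory law is a product of $2N$ conditional laws. Replace them one at a time. Each replacement changes the product by at most the largest $L_1$ distance between the two conditional laws. Taking marginals and averages does not increase $L_1$ distances.
\end{proof}

\begin{lemma}\label{lem:cover}
For $j\in[J]$ and any set of at most $m=2T|\cA|^N$ outcomes, $\cL$ contains a $u_j$-net for the supremum norm on this set, of cardinality at most $e^{H_j}$.
\end{lemma}
\begin{proof}
A class \emph{$\gamma$-shatters} $z_1,\dots,z_d$ if there are levels $\tau_i$ such that, for every sign vector $\sigma$, some member $\ell_\sigma$ satisfies $\sigma_i(\ell_\sigma(z_i)-\tau_i)\ge\gamma$ for all $i$. We use the following bound (\cite{alon}; \cite[Thm.~12.8]{ab}). Let $0<u\le1$, and suppose that a class of $[-1,1]$-valued functions does not $(u/8)$-shatter any $d$ points. Then, on any set of at most $m$ points, the class contains a $u$-net of log-cardinality at most $C_0d\log^2(2m/u)$, where $C_0\ge1$ is universal.

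If $\cL$ $\gamma$-shatters $d$ points, the functions $(\ell_\sigma-\ell_{-\sigma})/2\in\cL$ show that $\gamma_d\ge\gamma$. Hence $\cL$ does not $(u_j/8)$-shatter $d_j$ points. Since $u_j\ge1/T$, we have $\log(2m/u_j)\le3N\iota$, and $C_1=9C_0$ works.
\end{proof}

\begin{lemma}\label{lem:sum}
For $H\ge1$, $\ \sum_{t=1}^T\rho_t(H)\le4\min\big\{T,\sqrt{H\Delta^p_\infty T},(HN\Delta^p)^{1/3}T^{2/3}\big\}$.
\end{lemma}
\begin{proof}
The first bound holds because $\rho_t\le1$.

For the second, split $[T]$ into $\Delta^p_\infty$ intervals with constant kernel, and let $t$ be the $i$-th episode of its interval. If $i\ge3$, the largest power of two $v$ with $2v<i$ satisfies $v\ge i/4$ and $D_t(v)=0$. Thus $\rho_t(H)\le2\sqrt{H/i}$, which also holds for $i\le2$. An interval of length $L$ contributes at most $4\sqrt{HL}$, and the Cauchy--Schwarz inequality concludes.

For the third, fix a power of two $v$. Each $\Delta^p_s$ appears in at most $2v$ of the sums $D_t(v)$, so
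\[
\sum_t\rho_t(H)\le2v+T\sqrt{H/v}+2vN(\Delta^p-1)\le T\sqrt{H/v}+2vN\Delta^p .
\]
Let $v^*=(T\sqrt H/(N\Delta^p))^{2/3}$. If $v^*\ge1$, take $v\in(v^*/2,v^*]$. Otherwise $(HN\Delta^p)^{1/3}T^{2/3}\ge T$, and the first bound applies.
\end{proof}

\textbf{The entries of Table~\ref{tab}.} With independent uniform signs, the definition of $\gamma_d$ gives
\[
\gamma_d\le\sup_{z_1,\dots,z_d}\E\sup_{\ell\in\cL}\frac1d\sum_i\sigma_i\ell(z_i).
\]
This is at most $d^{-1/2}$ for the unit ball of a kernel bounded by one (Jensen's inequality). It is at most $2d^{-1/2}$ for the hull of the indicators of half-lines (Doob's inequality), and at most $\sqrt{2\log(2M)/d}$ for the hull of $M$ functions (Massart's lemma). We also have
\begin{equation}\label{eq:psi}
\psi(ad)\le\sqrt a\,\psi(d)\qquad\text{for }a\ge1 .
\end{equation}
Hence $\gamma_d\le\sqrt{d_0/d}$ for all $d$ implies $\Phi\le\psi(d_0)$, while $\Phi\ge\psi(1)$ always holds. The rows for total variation are immediate.

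For $W_1$, let $\cZ$ be the rational points of $[0,1]^D$ with the supremum distance, and let $\cL$ be the $1$-Lipschitz functions bounded by one. This class shatters a set with margin $\gamma\le1$ exactly when the set is $2\gamma$-separated, so $\gamma_d\asymp d^{-1/D}$. Under drift, the maximum in $\Phi$ is reached, up to constants, at $d=1$ if $D\le3$ and at $d\asymp T/\Delta^p$ otherwise. The case of switches is the same, with $2$ and $\Delta^p_\infty$ in place of $3$ and $\Delta^p$.

\section{Proof of Prop.~\ref{prop:actor}: $R^{\mathrm{actor}}$ regret analysis}\label{app:actor}

\textbf{One update.} Fix a loss $\ell$ with values in $[-1,1]$, a Markov policy $\pi^*$, and a Markov policy $\pi$ whose probabilities are at least $1/(|\cA|T)$. Let $\varepsilon$ have independent coordinates and kernel $p$. Define
\[
\Psi(\pi):=\E_{\pi^*,p}\sum_{n=1}^N\log\frac1{\pi_n(a_n|x_n)}\in[0,N\iota],
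\]
where the trajectory is independent of $\varepsilon$. Let $\bar Q_n$ and $\bar V_n$ be the expectations over $\varepsilon$ of the functions in Eq.~\eqref{eq:update}. Since $-\log(1-1/T)\le2/T$,
\[
\E_\varepsilon\Psi(\pi^+)\le\Psi(\pi)+\frac{2N}T+\eta\,\E_{\pi^*,p}\sum_{n=1}^N\big(\bar Q_n(x_n,a_n)-\bar V_n(x_n)\big).
\]
The function $V_{n+1}$ depends only on $\varepsilon_{n+2},\dots,\varepsilon_N$, so it is independent of $\varepsilon_{n+1}$. Therefore
\[
\bar Q_n(x,a)=\tfrac1N\ell(\phi_n(x,a))+\sum_{x'}p_{n+1}(x'|x,a)\bar V_{n+1}(x').
\]
The expected sum above thus telescopes to $\ip{\ell}{\mu^{\pi^*,p}}-\E_\varepsilon V_1(g_1(x_0,a_0,\varepsilon_1))$.

By backward induction, $\exp(-\eta V_1(g_1(x_0,a_0,\varepsilon_1)))$ is the expectation of $\exp(-\frac\eta N\sum_n\ell(z_n))$ under $\pi$ with the noise frozen at $\varepsilon$. Hoeffding's lemma gives $V_1(g_1(x_0,a_0,\varepsilon_1))\ge\ip{\ell}{\mu^{\pi,\varepsilon}}-\eta/2$. Averaging over $\varepsilon$, we obtain
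\begin{equation}\label{eq:onestep}
\ip{\ell}{\mu^{\pi,p}-\mu^{\pi^*,p}}\le\frac1\eta\Big(\Psi(\pi)-\E_\varepsilon\Psi(\pi^+)+\frac{2N}T\Big)+\frac\eta2 .
\end{equation}

\textbf{One learning rate.} Fix an actor $k$, and let $W:=\Delta^{\pi^*}+\Delta^p\ge2$. For $i\le T/2$, let $\ell^i=(c^{2i-1,k}+c^{2i,k})/30$. Let $\pi^i_\eta$ be the policy with rate $\eta$ before the $i$-th update, and let $\Psi_i$ be the potential associated with $(\pi^{2i,*},p^{2i})$.

By Lemma~\ref{lem:indep}, $\ell^i$ and $\pi^i_\eta$ are functions of $\varepsilon^1,\dots,\varepsilon^{2i-1}$. So Eq.~\eqref{eq:onestep} applies conditionally on these noises. The integrand of $\Psi_i$ lies in $[0,N\iota]$, so Lemma~\ref{lem:sim} gives
\[
\Psi_{i+1}(\pi^{i+1}_\eta)-\Psi_i(\pi^{i+1}_\eta)\le\frac{N^2\iota}2\sum_{s=2i}^{2i+1}(\Delta^{\pi^*}_s+\Delta^p_s).
\]
Summing Eq.~\eqref{eq:onestep} over $i$ yields
\begin{equation}\label{eq:oneeta}
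\E\sum_i\ip{\ell^i}{\mu^{\pi^i_\eta,p^{2i}}-\mu^{2i,*}}
\le\frac{N\iota+\frac12N^2\iota(W-2)+N}\eta+\frac{\eta T}4\le\frac{N^2\iota W}\eta+\frac{\eta T}4 .
\end{equation}
Let $\eta^*=2N\sqrt{\iota W/T}\ge1/T$. If $\eta^*\le1$, some $\eta\in\Lambda$ lies in $(\eta^*/2,\eta^*]$, and the right-hand side is then at most $2N\sqrt{\iota WT}$. If $\eta^*>1$, the left-hand side is at most $T\le2N\sqrt{\iota WT}$ for every $\eta$.

\textbf{Joining the results.} EWA has regret at most $\sqrt{T\log|\Lambda|}$ on the losses $\ip{\ell^i}{\mu^{\pi^i_\eta,\varepsilon^{2i}}}$. Their conditional means are $\ip{\ell^i}{\mu^{\pi^i_\eta,p^{2i}}}$, and the weights are predictable. Together with Eq.~\eqref{eq:oneeta}, this gives
\[
\E\sum_i\ip{c^{2i-1,k}+c^{2i,k}}{\mu^{2i,k}-\mu^{2i,*}}\lesssim N\sqrt{\iota WT}.
\]
It remains to pair $c^{t,k}$ with $\mu^{t,k}-\mu^{t,*}$ in place of $\mu^{t+1,k}-\mu^{t+1,*}$ for odd $t$. As $\pi^{t,k}=\pi^{t+1,k}$, Lemma~\ref{lem:sim} bounds the cost by
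\[
15\min\{4,N(2\Delta^p_t+\Delta^{\pi^*}_t)\}\le30\sqrt{N(2\Delta^p_t+\Delta^{\pi^*}_t)} .
\]
These costs sum to at most $30\sqrt{NWT}$. A last unpaired episode costs at most $30$. Averaging over $k$ completes the proof.\qed

\section{Proof of Prop.~\ref{prop:critic}: $R^{\mathrm{critic}}$ regret analysis}\label{app:critic}

We drop $t$ and $j$, and set $\nu_k:=\mu^k-y^k$. For a sequence of functions $c=(c^k)$, let $\Gamma(c):=\frac1K\sum_{k=1}^K\ip{c^k}{\nu_k}$. Identifying a function with a constant sequence, we have $\mathrm{Reg}=\sup_{f\in\cG}\Gamma(f)-\Gamma(c_{(1)})$. This is always at most $4b$.

Fix a window $v\in\cV_t$, and let $k\in I_r$. The holdout $\omega_r$ is independent of $\cF_{k_r}$. By Lemma~\ref{lem:indep}, $\pi^k$, $y^k$ and all layer outputs for actor $k$ are $\cF_{k_r}$-measurable. If $\omega_r$ comes from episode $s$, it follows from Lemma~\ref{lem:sim} that
\begin{equation}\label{eq:bias}
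\bar\nu_k:=\E[\hat\nu_k\mid\cF_{k_r}]=\mu^{\pi^k,p^s}-y^k,\qquad\|\bar\nu_k-\nu_k\|_1\le D_t(v).
\end{equation}

\textbf{A layer loses little against its input.} The sequences $c_{(2v)}$ and $c_{(v)}$ agree after $k_v$. By Lemma~\ref{lem:prod},
\[
\frac1K\sum_{k\le k_v}\ip{c^k_{(2v)}-c^k_{(v)}}{\hat\nu_k}=-\frac{8b}v\sum_r\lambda_rs_r\le\frac{16b}T .
\]
Taking expectations and using Eq.~\eqref{eq:bias} gives
\begin{equation}\label{eq:safe}
\E\big[\Gamma(c_{(2v)})-\Gamma(c_{(v)})\big]\le\frac{16b}T+2bD_t(v).
\end{equation}
This bound contains no sampling error, however small $v$ is.

\textbf{A layer competes with the dictionary.} By Eq.~\eqref{eq:segments}, the actors after $k_v$ contribute at most $4b/v$ to $\Gamma(f)-\Gamma(c_{(v)})$. Replacing $\nu_k$ by $\bar\nu_k$ for the other actors costs at most $2bD_t(v)$. What remains is
\[
\underbrace{\frac1K\sum_{k\le k_v}\ip{f-c^k_{(v)}}{\hat\nu_k}}_{(i)}
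+\underbrace{\frac1K\sum_{k\le k_v}\ip{f}{\bar\nu_k-\hat\nu_k}}_{(ii)}
+\underbrace{\frac1K\sum_{k\le k_v}\ip{c^k_{(v)}}{\hat\nu_k-\bar\nu_k}}_{(iii)} .
\]
On $I_r$ we have $f-c^k_{(v)}=(f-q_r)+(1-\lambda_r)(q_r-c^k_{(2v)})$. Eq.~\eqref{eq:learnable} and Lemma~\ref{lem:prod} then give, for every $f\in\cG$,
\[
(i)=\frac2v\sum_r\ip{f-q_r}{\zeta_r}+\frac{8b}v\sum_r(1-\lambda_r)s_r\le2b\sqrt{\frac Hv}+\frac{24b\log T}{\sqrt v}.
\]
Next, $(ii)=\frac2v\sum_r\ip{f}{\xi_r}$ with $\xi_r:=\frac v{2K}\sum_{k\in I_r}(\bar\nu_k-\hat\nu_k)$. Each $\bar\nu_k-\hat\nu_k$ is a difference of two probability distributions, so $\|\xi_r\|_1\le2$. Moreover $\E[\xi_r\mid\cF_{k_r}]=0$, and $\cG,\xi_1,\dots,\xi_{r-1}$ are $\cF_{k_r}$-measurable. Lemma~\ref{lem:mart} gives $\E\sup_f(ii)\le2b\sqrt{H/v}$. Finally, $(iii)$ does not depend on $f$ and has mean zero. Since $H\ge1$, we conclude that
\begin{equation}\label{eq:compete}
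\E\Big[\sup_{f\in\cG}\Gamma(f)-\Gamma(c_{(v)})\Big]\lesssim b\log(T)\sqrt{H/v}+bD_t(v).
\end{equation}

\textbf{Joining the layers.} Add Eq.~\eqref{eq:compete} for the window $v$ to Eq.~\eqref{eq:safe} for the windows $v/2,v/4,\dots,1$. There are at most $\log_2T$ of the latter, and $D_t$ is nondecreasing. Hence
\[
\E\,\mathrm{Reg}\lesssim b\log(T)\big(\sqrt{H/v}+D_t(v)\big)\qquad\text{for every }v\in\cV_t .
\]
Minimizing over $v$ and using $\mathrm{Reg}\le4b$ completes the proof.\qed

\section{Proof of Prop.~\ref{prop:dict}: $R^{\mathrm{dict}}$ analysis}\label{app:dict}

\textbf{A pointwise bound.} Fix $\ell\in\cL$, and let $f_j:=\ell-\ell_j\in2\cL$. Then $|f_j|\le u_j$ on $\cZ^t$ and $|f_j|\le2$ everywhere. Let $E_j:=(|f_j|-5u_j)_+$, so that $E_0=0$.

We have $\ell_j-\ell_{j-1}=f_{j-1}-f_j$ and $15u_j=5u_{j-1}+5u_j$. Clipping therefore changes $\ell_j-\ell_{j-1}$ by at most $E_{j-1}+E_j$. Since $\ell=f_J+\sum_{j}(\ell_j-\ell_{j-1})$,
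\[
|\ell-\tilde\ell|\le5u_J+2\sum_{j=1}^JE_j,\qquad\text{and moreover}\qquad E_j\le\sum_{i=1}^j5u_i\one\{|f_j|>5u_i\}.
\]
The second inequality holds because the intervals $(5u_i,5u_{i-1}]$, $i\in[j]$, have lengths $5u_i$ and cover $(5u_j,2]$. Define
\[
\beta_i:=\sup\big\{\mu^{\pi,p^t}(|f|>5u_i):\ \pi\text{ any mixture},\ f\in2\cL,\ |f|\le u_i\text{ on }\cZ^t\big\}.
\]
For $i\le j$, the function $f_j$ is admissible in this supremum. Hence
\[
\sup_\pi e^t(\mu^{\pi,p^t})\le5u_J+10J\sum_{i=1}^Ju_i\beta_i .
\]
As $\beta_i\le1$, it remains to show that $\E\beta_i\le\sqrt{H_i/v}+D_t(v)$ for every $v\in\cV_t$.

\textbf{Symmetrization.} Write $u=u_i$. In this proof, let $\omega_1,\dots,\omega_v$ be the \emph{training} noises of the episodes $t-2v,\dots,t-1$, and let $\omega'_1,\dots,\omega'_v$ be independent copies. Set $M_f(\omega):=\max_{z\in\cZ(\omega)}|f(z)|$.

Every $\mu^{\pi,\omega}$ is supported on $\cZ(\omega)$. So Lemma~\ref{lem:sim} gives, for all fixed $\pi$ and $f$,
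\[
\mu^{\pi,p^t}(|f|>5u)\le D_t(v)+\frac1v\sum_r\mathbb{P}\big(M_f(\omega'_r)>5u\big).
\]
An admissible $f$ satisfies $M_f(\omega_r)\le u$ for all $r$. By Jensen's inequality,
\[
\E\beta_i\le D_t(v)+\E\sup_{f\in2\cL}\frac1v\sum_r\Big(\one\{M_f(\omega'_r)>5u\}-\one\{M_f(\omega_r)>u\}\Big).
\]
By Lemma~\ref{lem:cover}, $2\cL$ has a $2u$-net $\mathcal N$ on the set $\bigcup_r(\cZ(\omega_r)\cup\cZ(\omega'_r))$, which we choose as a function of this set. Taking $C_1$ twice as large as that lemma requires, we may assume $\log|\mathcal N|\le H_i/2$. Moving from $f$ to its neighbor in $\mathcal N$ changes each value of $M_f$ by at most $2u$. The supremum is therefore at most
\[
\max_{f\in\mathcal N}\frac1v\sum_r\Big(\one\{M_f(\omega'_r)>3u\}-\one\{M_f(\omega_r)>3u\}\Big).
\]
Exchanging $\omega_r$ and $\omega'_r$ preserves both the joint law and $\mathcal N$. We may thus multiply the terms by independent uniform signs without changing the expectation. Massart's lemma then bounds it by $\sqrt{2\log|\mathcal N|/v}\le\sqrt{H_i/v}$.\qed

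\section{Proof of Thm.~\ref{thm:main}: Main result}\label{app:main}

Since $H_j=C_1d_jN^2\iota^2$, Lemma~\ref{lem:sum} gives $\sum_t\rho_t(16H_j)\lesssim N\iota\,\psi(d_j)$. Since $\Delta^p\le2\Delta^p_\infty\le2T$, we also have $\sqrt{\Delta^pT}\le\sqrt2\,\psi(1)$. Insert Props.~\ref{prop:actor}, \ref{prop:critic} and~\ref{prop:dict} into Eq.~\eqref{eq:decomp}. For every admissible $J$, we get
\begin{equation}\label{eq:anyJ}
\E R_{[T]}\lesssim N\sqrt\iota\,\Big(\sqrt{\Delta^{\pi^*}T}+\psi(1)\Big)+Tu_J+N\iota^2\sum_{j=1}^Ju_j\psi(d_j).
\end{equation}
Now take $J$ as in the theorem. We compare each term with $\Phi$.
\begin{itemize}
\item Since $\gamma_1=1$, we have $\sqrt T\le\psi(1)\le\Phi$.
\item For $j\in[J]$, we have $2\le d_j\le T$ and $u_j\le8\gamma_{d_j-1}$. By Eq.~\eqref{eq:psi}, $u_j\psi(d_j)\le8\sqrt2\,\gamma_{d_j-1}\psi(d_j-1)\le12\Phi$.
\item If $J+1>\log_2T$, then $Tu_J\le2\le\Phi$. Otherwise $d_{J+1}>T$, so $u_J\le16\gamma_T$. As $\psi(T)=T$, this gives $Tu_J\le16\Phi$.
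\end{itemize}
Since $J\lesssim\iota$, Eq.~\eqref{eq:anyJ} yields $\E R_{[T]}\lesssim N\iota^3(\sqrt{\Delta^{\pi^*}T}+\Phi)$.\qed

\medskip
\textbf{Proof of Cor.~\ref{cor:learn}.} If $\gamma_d\to0$, every $d_j$ is finite. Let $J$ be the largest integer $j\le\log_2T$ with $d_j\le\sqrt T$, so that $J\to\infty$ with $T$. With stationary noise, $\psi(d_j)\le T^{3/4}$ for $j\in[J]$. Against a fixed policy, the right-hand side of Eq.~\eqref{eq:anyJ} is then $o(T)$. Conversely, Thm.~\ref{thm:lower} with $B_\infty=B_\pi=1$ and $d=T$ gives regret $\gtrsim\gamma_2\gamma_TT$. This is linear in $T$ unless $\gamma_d\to0$.\qed

\section{Proof of Thm.~\ref{thm:lower}: Lower bound}\label{app:lower}

We may assume $\gamma_2>0$. Let $\cA=\{-1,+1\}$, and let states and noises be triples $(l,z_{-1},z_{+1})$ in $\{0,1,2,\dots\}\times\cZ\times\cZ$. The state $x_1$ equals the noise, and action $a$ produces the outcome $z_a$. We prove the two terms on separate instances, which suffices because a sum is at most twice its larger term. In each case we draw the instance at random, so that some fixed instance has at least the average regret.

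\textbf{The term $\Phi$.} Fix $2\le d\le T$ with $\gamma_d>0$, and let $\gamma=\gamma_d/2$ and $q=\lfloor d/2\rfloor\ge d/3$. There are $2q$ distinct points $z_{i,a}$, $i\in[q]$, $a=\pm1$, on which $\cL$ realizes every sign pattern with margin $\gamma$. Thus $\|\nu\|_\cL\ge\gamma\|\nu\|_1$ for every $\nu$ supported on them. Let $y_0$ be uniform on these points, and let $F^t(\mu)=\|\mu-y_0\|_\cL$ for all $t$. Set
\[
w=\Big\lceil\max\Big\{\frac T{B_\infty},\ \Big(\frac{2T}B\Big)^{2/3}q^{1/3}\Big\}\Big\rceil,\qquad
\delta=\frac14\min\Big\{1,\sqrt{\frac qw}\Big\}.
\]
Cut $[T]$ into consecutive blocks $l=1,2,\dots$ of length $w$, the last one possibly shorter. Draw independent uniform signs $\theta^l_i$. In block $l$, the noise takes the value
\begin{align*}
(0,z_{i,a},z_{i,a})&\quad\text{with probability }\frac{1-\delta+a\theta^l_i\delta}{2q}\qquad(i\in[q],\ a=\pm1),\\
(l,z_{i,-1},z_{i,+1})&\quad\text{with probability }\frac\delta q\qquad(i\in[q]).
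\end{align*}
The action matters only in states of the second kind.

There are $\lceil T/w\rceil\le B_\infty$ blocks. There are fewer than $T/w$ changes of block, and each moves the kernel by at most $4\delta$. Hence $\Delta^p\le1+T\sqrt q\,w^{-3/2}\le1+B/2\le B$.

Let $\alpha_i\in[-1,1]$ be the mean action of a policy in the state $(l,z_{i,-1},z_{i,+1})$. In block $l$, its distribution satisfies
\[
\mu(z_{i,a})=\frac{1+a\delta(\theta^l_i+\alpha_i)}{2q},\qquad\text{so}\qquad
F^t(\mu)\ge\gamma\|\mu-y_0\|_1=\frac{\gamma\delta}q\sum_{i=1}^q(1+\theta^l_i\alpha_i).
\]
The fixed policy that plays $-\theta^l_i$ in this state, for all $l$ and $i$, has zero loss in every episode.

Consider the learner in an episode of block $l$, and condition on all signs other than $\theta^l_i$. Its observations depend on $\theta^l_i$ only through at most $w$ noise samples. For each sample, the Kullback--Leibler divergence between the two possible laws is
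\[
\frac\delta q\log\frac1{1-2\delta}\le\frac{4\delta^2}q .
\]
The total divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$, and so $\E[\theta^l_i\alpha_i]\ge-1/2$. The expected regret is therefore at least $\gamma\delta T/2$.

The maximum in the definition of $w$ is at least one, so $w$ is at most twice this maximum. It follows that
\[
\E R_{[T]}\gtrsim\gamma_d\min\big\{T,\sqrt{dB_\infty T},(dB)^{1/3}T^{2/3}\big\}.
\]
The case $d=2$ also covers the term $d=1$ of the maximum, at the price of the factor $\gamma_2$.

\textbf{The term $\sqrt{B_\pi T}$.} Choose $\ell\in\cL$ and two outcomes with $\ell(z_{+1})\ge\gamma_2/2$ and $\ell(z_{-1})\le-\gamma_2/2$. Let the noise always equal $(0,z_{-1},z_{+1})$. Let $F^t(\mu)=\sigma_t\ip{\ell}{\mu}$ with independent uniform signs $\sigma_t$. Every learner has expected loss zero.

Cut $[T]$ into $m=\lfloor(B_\pi+1)/2\rfloor\ge B_\pi/3$ blocks of length at least $T/(2m)$. Let the competing sequence play the better action in each block, so that $\Delta^{\pi^*}\le2m-1\le B_\pi$. Its loss on a block is at most $-\frac{\gamma_2}2|\sum_t\sigma_t|$. By Khintchine's inequality, $\E|\sum_t\sigma_t|\ge\sqrt{T/(4m)}$ on each block. The expected regret is thus at least $\gamma_2\sqrt{mT}/4\gtrsim\gamma_2\sqrt{B_\pi T}$.\qed

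\end{document}
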